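# Coordinatewise Optimizers and Implicit Low-Rank Bias: Bounds Polynomial in the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galanti and Poggio proved that a weight matrix is close to rank $B$ whenever the regularized gradient on some batch of size $B$ is small. Their mechanism needs an update that is linear in the gradient. We extend their theorem, in spectral norm, to a class of optimizers that includes AdamW, Lion, sign descent and coordinatewise clipping. We also prove a version that needs no small gradient. With learning rate $\eta$ and weight decay $\lambda$, rank $\tilde O(B^2/(\delta\eta\lambda)^2)$ gives accuracy $\delta$ relative to the recent size of the weights. The hidden factors are polynomial in the optimizer's memory and polylogarithmic in the width and gradient scale. The exponents of $\delta$, $\eta$ and $\lambda$ are optimal for the class, and the dependence on $B$ must be superlinear.

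## 1 Introduction

The gradient of a batch loss with respect to a fully-connected layer has rank at most the batch size $B$. From this, Galanti and Poggio [2022, Thm. 1] derived

$$\min_{\operatorname{rank}V\le B}\|W-V\|\le\frac1{2\lambda}\min_{|\tilde S|=B}\|\nabla_W L^\lambda_{\tilde S}\|. \tag{1}$$

So if one step of stochastic gradient descent (SGD) with weight decay is short, then $W$ is nearly of low rank.

Many networks are instead trained by methods that rescale each gradient entry separately. Such rescaling destroys rank: the matrix $(i-j+\frac12)_{ij}$ has rank two, but its entrywise sign is invertible. In this paper we show that a substitute for low rank survives. The Frobenius norm of an update is controlled by the spectral norms of recent updates, with a factor nearly linear in $B$. This is enough to recover a low-rank bias.

### 1.1 Related Work

The closest successor of (1) is due to Galanti, Siegel, Gupte and Poggio [2022]. They unroll SGD and assume $\|W_{T-1}\|/\|W_T\|\to1$. They obtain relative accuracy $\delta$ at rank $B\log(2/\delta)/(2\eta\lambda)$ for large $T$. We reuse their unrolling step. Chen et al. [2024] obtain approximate rank two for two-layer networks when all batch gradients are small. Timor et al. [2022] and Kuzborskij and Abbasi-Yadkori [2025] bound the stable rank $\|W\|_F^2/\|W\|^2$, on average over layers, at minimum-norm interpolants and at $\ell_2$-regularized stationary points. None of these results covers AdamW, whose full-batch limits are KKT points of an $\ell_\infty$-constrained problem [Xie and Li, 2024].

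For coordinatewise methods, the closest work is that of Yang et al. [2023]. They find updates of stable rank $\Theta(1)$ as the width grows, with random initialization and with the batch size and number of steps fixed. Our bounds are deterministic, uniform in time and explicit in $B$.

Our proof builds on the argument of Forster [2002], who showed that a $\pm1$ matrix with the signs of a rank-$B$ matrix has stable rank at most $B^2$. Like him, we test against a rescaled copy of the low-rank matrix. We replace his rescaling by the leverage-score reweighting of Cohen et al. [2015]. The new steps handle entries of very different magnitudes and preconditioners that depend on the whole past.

### 1.2 Contributions

- Props. 1–2 bound the Frobenius norm of nonlinear updates by spectral norms, first without and then with memory.
- Thm. 1 extends (1) to all admissible optimizers and gives a second bound that needs no small step. Cors. 1–2 treat non-quadratic penalties and AdamW.
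- Prop. 3 gives lower bounds. The exponents of $\delta,\eta,\lambda$ are optimal, the exponent of $B$ is at least $\log_34>1.26$, and no bound polynomial in $B$ holds in Frobenius norm.

## 2 Problem Setup

A network is trained on a finite dataset with a differentiable loss. We write $L_{\tilde S}$ for its average loss on a batch $\tilde S$, and $L^\lambda_{\tilde S}=L_{\tilde S}+\lambda\|W\|_F^2$. We follow one matrix $W\in\mathbb R^{d_1\times d_2}$ and put $D=d_1d_2$. The other parameters may evolve in any way.

From now on $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. The entrywise product is $\circ$. Scalar functions, quotients and inequalities of matrices are entrywise. We put

$$\operatorname{dist}_k(X)=\min_{\operatorname{rank}V\le k}\|X-V\|=\sigma_{k+1}(X)\le\frac{\|X\|_F}{\sqrt{k+1}}. \tag{2}$$

### 2.1 Architectures and Training

**Architecture.** The network is a directed acyclic graph of layers, and $W$ sits on one edge. Residual connections and batch normalization are allowed, and the normalization need not be detached. Gradients are computed by backpropagation.

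**Optimization.** At step $t\ge1$ an arbitrary batch of size $B$ is chosen. Let $G_t$ be the gradient of its unregularized loss at $W_{t-1}$. Then $\operatorname{rank}G_t\le B$ by Lem. 1. The optimizer produces an update $U_t$ and sets

$$W_t=W_{t-1}-\eta_t\Delta_t,\qquad \Delta_t=U_t+2\lambda W_{t-1},\qquad 0<\eta\le\eta_t\le\frac1{2\lambda}.$$

For SGD, $U_t=G_t$, and $\Delta_t$ is the gradient in (1).

**Admissible optimizers.** A *gain* is a nondecreasing function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(z)/z$ is nonincreasing. We extend it to an odd function. Examples are $z$, $\min(z,1)$ and $\operatorname{sign}z$.

An optimizer is *admissible*, with gain $\varphi$, memory $H\ge1$ and slack $A\ge1$, if two conditions hold. First, it has a momentum

$$M_t=\sum_{s\le t}\mu_{ts}G_s,\qquad \sum_{s\le t-l}|\mu_{ts}|\le e^{-l/H}\quad(l=0,1,\dots). \tag{3}$$

Second, with $Z_t=\max_{s\le t}e^{-(t-s)/H}|M_s|$ and $0/0=0$,

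$$U_t\circ M_t\ge0,\qquad \frac{|M_t|}{Z_t}\circ\varphi(Z_t)\le|U_t|\le A\,\varphi(|M_t|). \tag{4}$$

Thus an entry may be damped when its momentum was recently large. Within these bounds the update is arbitrary. The class contains the following methods.

- Every rule $U_t=\varphi(M_t)$ is admissible with $A=1$, because $Z_t\ge|M_t|$. This covers SGD, momentum, coordinatewise clipping, sign descent and Lion.
- AdamW with $0\le\beta_1\le\beta_2<1$ and stabilizer $\epsilon\ge0$ is admissible with $H=4h$ and $A=4h^{3/2}$, where $h=1/(1-\beta_2)$. See Lem. 3.
- Multiplying the entries of admissible updates by arbitrary factors in $[\frac12,2]$ preserves admissibility, with gain $\varphi/2$ and slack $4A$.

## 3 Theoretical Results

Sec. 3.1 studies the updates, Sec. 3.2 the weights, and Sec. 3.3 the limits of the bounds. The proofs are in the appendices.

### 3.1 Nonlinear Updates and Stable Rank

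We begin with a single gradient.

**Proposition 1.** *For every gain $\varphi$ and every $G\in\mathbb R^{d_1\times d_2}$ of rank at most $B$,*
$$\|\varphi(G)\|_F^2\le B^2\log_2(2d_2)\,\|\varphi(G)\|^2 .$$

This already gives a version of (1) for penalties such as $\lambda\sum|W_{ij}|^q$ with $q\ge2$.

**Corollary 1.** *Let $L^\omega_{\tilde S}=L_{\tilde S}+\sum_{ij}\omega(W_{ij})$, where $\omega'$ is an odd increasing bijection of $\mathbb R$ that is convex on $[0,\infty)$. Let $\varphi=(\omega')^{-1}$, $0<\delta\le1$ and $k=\lfloor B^2\log_2(2d_2)/\delta^2\rfloor$. Then, at every $W$,*
$$\operatorname{dist}_k(W)\le\delta\|W\|+4\min_{|\tilde S|=B}\|\varphi(\nabla_WL^\omega_{\tilde S})\|_F .$$

Memory creates a further difficulty. Large past gradients can suppress an irregular set of entries of $U_T$, and the surviving pattern need not resemble any low-rank matrix. We show that this can happen only if a recent update had a large spectral norm.

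Fix a time $T$, and let $\Gamma>0$ bound the absolute values of the entries of $G_1,\dots,G_T$. For a free parameter $R\ge2$, define

$$n=\lceil H\log(16HBR^4)\rceil,\qquad K=144A^2B^2n^3\log_2(2R^2),$$
$$e_R=\max_{t\le T}\big\|U_t\circ\mathbf 1\{|M_t|\le\Gamma/R\}\big\|_F+\frac{A\varphi(\Gamma)\sqrt D}{R}.$$

The remainder $e_R$ tends to zero as $R\to\infty$, while $K$ grows only polylogarithmically. For AdamW with $\epsilon>0$, Lem. 3 gives

$$e_R\le(\Gamma/\epsilon+\sqrt h)\sqrt D/R. \tag{5}$$

Maxima over time windows below include only the indices that exist.

**Proposition 2.** *Every admissible optimizer satisfies*
$$\|U_T\|_F\le\sqrt K\max_{T-n<t\le T}\|U_t\|+e_R .$$

### 3.2 Implicit Rank Minimization

Let $\gamma_T=\min_{c\in\mathbb R}\|U_T-cG_T\|_F/\|U_T\|_F\in[0,1]$. It measures how far the update is from a multiple of the gradient.

**Theorem 1.** *Consider any network of Sec. 2, any sequence of batches of size $B$, and any admissible optimizer. Let $T\ge1$ and $R\ge2$.*

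*(i) For every integer $k\ge0$,*
$$\operatorname{dist}_{B+k}(W_{T-1})\le\frac{\|\Delta_T\|}{2\lambda}+\frac{\gamma_T}{\sqrt{k+1}}\left[\sqrt K\max_{T-n<t\le T}\Big(\|W_{t-1}\|+\frac{\|\Delta_t\|}{2\lambda}\Big)+\frac{e_R}{2\lambda}\right].$$

*(ii) Let $0<\delta<1$ and $n'=\lceil\log(2/\delta)/(2\eta\lambda)\rceil$. If $T\ge n'$ and $k=\lfloor4K/(\delta\eta\lambda)^2\rfloor$, then*
$$\operatorname{dist}_k(W_T)\le\delta\Big(\max_{T-n-n'\le t\le T}\|W_t\|+\eta\,e_R\Big). \tag{6}$$

For SGD we have $\gamma_T=0$. Since the batch is arbitrary, part (i) with $k=0$ is exactly (1) in spectral norm. For other admissible optimizers, part (i) says that short steps force approximate rank $\tilde O(B^2)$.

Part (ii) assumes nothing about the steps or the initialization. Its maximum cannot simply be replaced by $\|W_T\|$, since with zero gradients $W_T$ is a multiple of an arbitrary $W_0$. Under the norm-ratio hypothesis of Galanti et al. [2022], we obtain the analogue of their theorem for AdamW.

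**Corollary 2.** *Run AdamW with $\beta_1\le\beta_2$ and $\epsilon>0$. Suppose that $|G_t|\le\Gamma$ for all $t$, and that $\|W_t\|\ge w_0>0$ for all large $t$. Put*
$$\Lambda=\log\big(2hB+\eta(\Gamma/\epsilon+\sqrt h)\sqrt D/w_0\big).$$
*There is an absolute constant $C$ such that, for each $0<\delta<1$,*
$$\operatorname{dist}_k(W_T)\le\delta\|W_T\|\qquad\text{with}\qquad k\le C\,\frac{B^2h^6\Lambda^4}{(\delta\eta\lambda)^2}$$
*on an infinite set of times $T$ with bounded gaps. If $\|W_{T-1}\|/\|W_T\|\to1$, this holds for all large $T$.*

**Rank and batch size.** Cor. 2 counts the singular values above a fixed fraction of the largest one, which is the effective rank measured by Galanti et al. [2022]. The bound is quadratic in $B$, up to logarithms. If $W$ is shared over $P$ patches or tokens, all our upper bounds hold with $BP$ in place of $B$.

**Rank, weight decay and learning rate.** As for SGD, the bound decreases with the product $\eta\lambda$. For plain SGD, the bound of Galanti et al. [2022] is smaller than (6). Prop. 3 shows that their rate cannot hold for the whole class.

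**Rank and width.** The rank in Thm. 1 does not involve the width, which enters only through the choice of $R$. The hypotheses on the gradients and updates pass to submatrices, so the theorem also holds for every submatrix of $W$.

### 3.3 Lower Bounds

In (a)–(c), the gradients come from a ReLU network in which only $W$ is trained. The batches follow a prescribed order, $W_0=0$, and $\eta_t=\eta$.

**Proposition 3.**

*(a) Let $B=3^l$, $\delta\le\frac14$ and $\delta\eta\lambda<\frac1{80}$. There is an admissible run with $A=2$ and $H=1$ for which (6), with $R=2B$, fails at all large $T$ for every*
$$k<\frac{B^{\log_34}}{(100\,\delta\eta\lambda)^2}.$$

*(b) Let $B=3^l$. AdamW with $\epsilon=0$ can converge, with $\Delta_T\to0$, to a matrix with $B^{\log_34}$ equal nonzero singular values.*

*(c) For infinitely many $B$, the same optimizer can converge to a matrix $W$ whose Frobenius distance from all matrices of rank at most $k(B)$ exceeds $\|W\|_F/2$. Here $k(B)$ grows faster than every polynomial.*

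*(d) The logarithm in Prop. 1 is necessary, even for $B=1$ and clipping.*

The best exponent of $B$ therefore lies in $[\log_34,2]$, and we do not determine it. An exponent below $2$ in Prop. 1 would polynomially improve Forster's lower bound $\sqrt d$ on the sign-rank of $d\times d$ Hadamard matrices. To our knowledge, such an improvement is open.

## 4 Conclusions

The low-rank bias caused by small batches and weight decay does not require updates of low rank.

- It holds in spectral norm for every admissible optimizer, at a rank polynomial in the batch size.
- The rate differs from that of SGD: it is superlinear in $B$ and, over the whole class, quadratic in $1/(\delta\eta\lambda)$.

These are worst-case bounds, and they exceed practical widths at common hyperparameters. We have not optimized the powers of the memory or of the logarithms.

## A Analyzing a Single Gradient

**Lemma 1.** *The gradient of a batch loss with respect to $W$ has rank at most $B$.*

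*Proof.* Let $u_1,\dots,u_B$ be the inputs to the layer. They may depend on the whole batch, but by acyclicity they do not depend on $W$. The loss depends on $W$ only through $Wu_1,\dots,Wu_B$. Hence the gradient is $\sum_jg_ju_j^\top$, where $g_j$ is the derivative of the batch loss with respect to $Wu_j$. ∎

The next lemma is a form of the reweighting theorem of Cohen et al. [2015]. We include a proof by the standard log-determinant potential.

**Lemma 2.** *Let $N,k\ge1$ be integers, and let $\mathcal L\subset\mathbb R^d$ be a subspace of dimension at most $N$. There is $c\in[0,1]^d$, with fewer than $k$ coordinates below $1$, such that*
$$\|c\circ v\|_\infty\le\sqrt{N/k}\,\|c\circ v\|_2\qquad\text{for all }v\in\mathcal L .$$

*Proof.* Write $\mathcal L=\{(\langle x,y_j\rangle)_j:x\in\mathbb R^N\}$ and put $\alpha=N/k$. For $\zeta>0$, minimize
$$\log\det\Sigma(s)-\alpha\sum_js_j,\qquad\Sigma(s)=\zeta I+\sum_je^{s_j}y_jy_j^\top,$$
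over $s\in(-\infty,0]^d$. The first term is at least $N\log\zeta$, so a minimizer exists. At a minimizer, $\tau_j=e^{s_j}y_j^\top\Sigma^{-1}y_j$ satisfies $\tau_j\le\alpha$, with equality if $s_j<0$. Since $\sum_j\tau_j=N-\zeta\operatorname{tr}\Sigma^{-1}<N$, fewer than $k$ of the $s_j$ are negative.

Put $c_j=e^{s_j/2}$. For $v_j=\langle x,y_j\rangle$, Cauchy–Schwarz gives
$$c_j^2v_j^2\le\tau_j\,x^\top\Sigma x\le\alpha\big(\|c\circ v\|_2^2+\zeta\|x\|_2^2\big).$$
Let $\zeta\to0$ along a sequence on which $c$ converges. Having fewer than $k$ coordinates below $1$ is a closed condition, so the limit has both properties. ∎

We also use the following property of gains. If $Z,z>0$, $0\le c\le1$ and $cZ\le z$, then

$$\frac{\varphi(Z)}{Z}\ge c\,\frac{\varphi(z)}{z}. \tag{7}$$

For $Z\le z$, this follows from the monotonicity of $\varphi(z)/z$. For $Z>z$, use $\varphi(Z)\ge\varphi(z)$ and $1/Z\ge c/z$.

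*Proof of Proposition 1.* Put $U=\varphi(G)$ and fix $1\le k\le d_2$. Let $a_{ik}$ be the $k$-th largest absolute entry in row $i$ of $G$, and put $b_i=\varphi(a_{ik})$. Apply Lem. 2 to the row space of $G$, with $N=B$.

For each row with $a_{ik}>0$, put $v_i=c\circ G(i,\cdot)$ and $z_i=\|v_i\|_\infty$. One of the $k$ largest entries of the row has $c_j=1$, so $z_i\ge a_{ik}$. By (7) with $Z=|G_{ij}|$, and then Lem. 2,
$$\langle U(i,\cdot),v_i\rangle\ge\frac{\varphi(z_i)}{z_i}\|v_i\|_2^2\ge\sqrt{k/B}\;b_i\|v_i\|_2 .$$

Let $X$ have rows $b_iv_i/\|v_i\|_2$ for these $i$, and zero rows elsewhere. It is a row and column rescaling of $G$, so $\|X\|_*\le\sqrt B\|X\|_F=\sqrt B\|b\|_2$. Thus
$$\sqrt{k/B}\,\|b\|_2^2\le\langle U,X\rangle\le\sqrt B\,\|b\|_2\|U\|,$$
which gives $k\sum_i\varphi(a_{ik})^2\le B^2\|U\|^2$. The left side bounds the sum of $U_{ij}^2$ over the entries ranked $k,\dots,2k-1$ in their rows. Summing over $k=1,2,4,\dots\le d_2$ finishes the proof. ∎

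*Proof of Corollary 1.* The function $\varphi$ is concave on $[0,\infty)$, so it is a gain. Also $|\varphi(a)-\varphi(b)|\le2\varphi(|a-b|)$, by subadditivity if $ab\ge0$ and by monotonicity otherwise.

Fix a batch, with unregularized gradient $G$ and regularized gradient $\nabla$. Then $W=\varphi(\nabla-G)$, so $\|W+\varphi(G)\|\le E:=2\|\varphi(\nabla)\|_F$. By (2) and Prop. 1,
$$\operatorname{dist}_k(W)\le E+\delta\|\varphi(G)\|\le\delta\|W\|+2E. \qquad∎$$

## B Analyzing Optimizers with Memory

*Proof of Proposition 2.* Put $z_0=\Gamma/R$. By (3), $|M_t|\le\Gamma$ for $t\le T$.

**Step 1: reduction to one level.** Let $a_{ik}$ be the $k$-th largest absolute entry in row $i$ of $M_T$. Put $I_k=\{i:a_{ik}>z_0\}$ and $k_0=\lceil d_2/R^2\rceil$.

Consider the positions where $|M_T|\le z_0$, together with the $k_0-1$ largest positions of each row of $|M_T|$. By (4), the restriction of $U_T$ to these positions has Frobenius norm at most $e_R$. Group the other positions by their rank in the row, using the ranges $[k,2k)$ for $k=k_0,2k_0,\dots\le d_2$. There are at most $\log_2(2R^2)$ groups. Each contributes at most $A^2k\sum_{i\in I_k}\varphi(a_{ik})^2$ to the squared Frobenius norm. It therefore suffices to prove, for $k_0\le k\le d_2$, that

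$$k\sum_{i\in I_k}\varphi(a_{ik})^2\le144B^2n^3\max_{T-n<t\le T}\|U_t\|^2. \tag{8}$$

Fix such a $k$ and put $b_i=\varphi(a_{ik})$.

**Step 2: one reweighting for the whole window.** Let $\mathcal L$ be spanned by the rows of $G_s$ for $T-2n<s\le T$. Its dimension is at most $N=2nB$. Take $c$ from Lem. 2 and put $\alpha=N/k$, so that $\alpha d_2\le NR^2$.

For $T-n<t\le T$, write $M_t=M_t'+M_t''$, where $M''_t$ collects the terms with $s\le T-2n$. The rows of $M_t'$ lie in $\mathcal L$. By (3), the coefficients in $M_t''$ have absolute sum at most $e^{-n/H}$, so $|M_t''|\le\xi:=\Gamma e^{-n/H}$.

We have $e^{n/(2H)}\ge4\sqrt{HB}\,R^2$ by the choice of $n$, and $e^{n/(2H)}\ge\sqrt{n/H}$. Hence $e^{n/H}\ge4\sqrt{nB}\,R^2$. Since $\sqrt NR+1\le2\sqrt{nB}\,R$, it follows that

$$\xi\big(\sqrt{\alpha d_2}+1\big)\le z_0/2. \tag{9}$$

**Step 3: a time for each row.** For $i\in I_k$, choose $t_i\le T$ to maximize
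$$e^{-(T-t)/H}\,\|c\circ M_t(i,\cdot)\|_\infty .$$
Put $v_i=c\circ M_{t_i}(i,\cdot)$ and $z_i=\|v_i\|_\infty$. Fewer than $k$ columns are reweighted, so the value at $t=T$ is at least $a_{ik}$. Therefore $z_i\ge a_{ik}>z_0$. Since $z_i\le\Gamma$, we also get $T-t_i<H\log R\le n$.

Maximality gives $c_jZ_{t_i}(i,j)\le z_i$ for every $j$. By (4) and (7),
$$\langle U_{t_i}(i,\cdot),v_i\rangle\ge\sum_jc_j\,M_{t_i}(i,j)^2\,\frac{\varphi(Z_{t_i}(i,j))}{Z_{t_i}(i,j)}\ge\frac{\varphi(z_i)}{z_i}\|v_i\|_2^2 .$$

Lem. 2, applied to row $i$ of $M'_{t_i}$, gives $z_i\le\sqrt\alpha\,(\|v_i\|_2+\xi\sqrt{d_2})+\xi$. Together with (9), this yields

$$\|v_i\|_2\ge\frac{z_i}{2\sqrt\alpha}\ge\xi\sqrt{d_2},\qquad \Big\langle U_{t_i}(i,\cdot),\frac{v_i}{\|v_i\|_2}\Big\rangle\ge\frac{b_i}{2\sqrt\alpha}. \tag{10}$$

**Step 4: test matrices.** Fix $t$ with $T-n<t\le T$. Let $X$ have row $b_iv_i/\|v_i\|_2$ when $i\in I_k$ and $t_i=t$, and zero rows elsewhere. Put $p_t=\|X\|_F$. Then $X$ is a row and column rescaling of $M_t$, and it splits accordingly as $X'+X''$.

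Apply the same rescaling to any $G_s$ with $s\le T$. The result has rank at most $B$ and, by (10), Frobenius norm at most $p_t\Gamma/\xi=p_te^{n/H}$. Summing with the coefficients of $M_t''$ gives $\|X''\|_F\le p_t$ and $\|X''\|_*\le\sqrt B\,p_t$. The matrix $X'$ has rank at most $N$ and Frobenius norm at most $2p_t$. Hence $\|X\|_*\le3\sqrt N\,p_t$, and (10) gives
$$\frac{p_t^2}{2\sqrt\alpha}\le\langle U_t,X\rangle\le3\sqrt N\,p_t\|U_t\| .$$
Thus $kp_t^2\le36N^2\|U_t\|^2=144n^2B^2\|U_t\|^2$. There are at most $n$ values of $t$, and $\sum_tp_t^2=\sum_{i\in I_k}b_i^2$. This proves (8). ∎

*Proof of Theorem 1.* (i) By Lem. 1 and (2), $\operatorname{dist}_{B+k}(U_T)\le\gamma_T\|U_T\|_F/\sqrt{k+1}$. Now use $2\lambda W_{T-1}=\Delta_T-U_T$, Prop. 2, and $\|U_t\|\le2\lambda\|W_{t-1}\|+\|\Delta_t\|$.

(ii) Let $w$ be the maximum in (6). Since $\eta_tU_t=(1-2\eta_t\lambda)W_{t-1}-W_t$, we have $\|U_t\|\le2w/\eta$ for $T-n-n'<t\le T$. Prop. 2, applied at each time $t\in(T-n',T]$ with the same $\Gamma$, gives $\|U_t\|_F\le2\sqrt Kw/\eta+e_R$.

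Unrolling $n'$ steps gives
$$W_T=\rho W_{T-n'}-\frac1{2\lambda}\sum_{T-n'<t\le T}\pi_tU_t,$$
where $\pi_t\ge0$, $\sum_t\pi_t=1-\rho$ and $0\le\rho\le e^{-2\eta\lambda n'}\le\delta/2$. Apply (2) to the sum. Since $\sqrt{k+1}\ge2\sqrt K/(\delta\eta\lambda)$,
$$\operatorname{dist}_k(W_T)\le\frac{\delta w}2+\frac{2\sqrt Kw/\eta+e_R}{2\lambda\sqrt{k+1}}\le\delta(w+\eta e_R). \qquad∎$$

For AdamW with bias correction,
$$U_t=\frac{M_t}{\sqrt{V_t}+\epsilon},\qquad M_t=\sum_{s\le t}\mu_{ts}G_s,\qquad V_t=\sum_{s\le t}\nu_{ts}\,G_s\circ G_s,$$
where $\mu_{t\cdot}$ and $\nu_{t\cdot}$ are the probability vectors proportional to $\beta_1^{t-s}$ and $\beta_2^{t-s}$.

**Lemma 3.** *If $\beta_1\le\beta_2$, then AdamW is admissible with $H=4h$, $A=4h^{3/2}$ and $\varphi(z)=z/(Hz+\epsilon)$. If $\epsilon>0$, it satisfies (5).*

*Proof.* The tail sum in (3) is at most $\beta_1^l\le e^{-l/h}$. The sign condition in (4) is clear.

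Since $\mu_{ts}\le h\nu_{ts}$, Jensen's inequality gives $|M_t|\le\sqrt{hV_t}$. Hence
$$|U_t|\le\frac{|M_t|}{|M_t|/\sqrt h+\epsilon}\le H\sqrt h\,\varphi(|M_t|).$$

For the lower bound, write $M_s=(1-\mu_{ss})M_{s-1}+\mu_{ss}G_s$, where $M_0=0$ and $\mu_{ss}\ge1/h$. For $s\le t$ this gives
$$|G_s|\le h(|M_s|+|M_{s-1}|)\le2.3\,h\,e^{(t-s)/(4h)}Z_t .$$
Since $\beta_2e^{1/(2h)}\le\sqrt{\beta_2}$,
$$\sum_s\nu_{ts}e^{(t-s)/(2h)}\le\frac{\sum_{j<t}\beta_2^{j/2}}{\sum_{j<t}\beta_2^{j}}=\frac{1+\sqrt{\beta_2}}{1+\beta_2^{t/2}}\le2 .$$
Thus $\sqrt{V_t}\le HZ_t$, which gives the lower bound in (4).

Finally, $|U_t|\le|M_t|/\epsilon$ and $A\varphi(\Gamma)\le\sqrt h$ give (5). ∎

*Proof of Corollary 2.* Take $R=\max\{2,\eta(\Gamma/\epsilon+\sqrt h)\sqrt D/w_0\}$. Then $\eta e_R\le w_0$ and $K=O(B^2h^6\Lambda^4)$. Apply Thm. 1(ii) with $\delta/3$. The claim follows at every large $T$ for which the maximum in (6) is at most $2\|W_T\|$. Under the ratio hypothesis, every large $T$ has this property.

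In general, if $T$ lacks the property, we can move back at most $n+n'$ steps and double the norm. Since $|U_t|\le\sqrt h$, all norms are at most $w_1=\max\{\|W_0\|,\sqrt{hD}/(2\lambda)\}$. Starting from a large $T$, at most $\log_2(w_1/w_0)$ such moves are possible. The gaps are therefore bounded. ∎

## C Constructing the Lower Bounds

We first realize any matrix $G=\frac1B\sum_{r\le B}a_rb_r^\top$, and its negative, as batch gradients. For $x\in\mathbb R^B$, let
$$f_W(x)=\sum_{r\le B}\operatorname{ReLU}\Big(a_r^\top W\sum_sx_sb_s+Q\big(2x_r-\sum_sx_s\big)\Big).$$
Choose $Q>|a_r^\top Wb_s|$ for all $r,s$ and all $W$ with $|W|\le1/\lambda$. The runs below stay in this set, because $|U_t|\le2$.

On the $r$-th standard basis vector, $f_W$ equals $a_r^\top Wb_r+Q\in(0,2Q)$. Use the Huber loss, whose derivative is $\operatorname{sign}(f-y)$ when $|f-y|\ge1$. The batch of all basis vectors has gradient $G$ when its labels are $-1$, and gradient $-G$ when they are $2Q+1$.

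*Proof of Proposition 3.* Let $J_d$ be the $d\times d$ all-ones matrix and put $\rho=1-2\eta\lambda$. We use a known example from the study of sign-rank. The matrix $G^0=(J_4-4I)^{\otimes l}$ has rank $3^l$, and its entries have absolute values in $[1,3^l]$. Its sign is the Hadamard matrix $(J_4-2I)^{\otimes l}$, of order $4^l=B^{\log_34}$.

(a) Choose $j\ge1$ with $1/(80\delta\eta\lambda)\le2^j<1/(40\delta\eta\lambda)$. Put $d=4^{l+j}$, $G=G^0\otimes J_{4^j}$ and $P=\operatorname{sign}G$. Then $P$ has rank $4^l$ and norm $d/2^l$. Let $E$ be a Hadamard matrix of order $d$, and take
$$M_t=G_t=(-1)^tG,\qquad U_t=\tfrac32\operatorname{sign}G_t+\tfrac12E .$$
This run is admissible with $\varphi=\operatorname{sign}$, $A=2$ and $H=1$. With $\Gamma=B$ and $R=2B$, we have $e_R=d/B\le d/2^l$. The weights are
$$W_t=-\tfrac32\eta\,\theta_tP-\frac{1-\rho^t}{4\lambda}E,\qquad\theta_t=\sum_{s\le t}(-1)^s\rho^{t-s}\in[-1,1].$$
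The right side of (6) is therefore at most
$$\delta\Big(\frac{5\eta d}{2\cdot2^l}+\frac{\sqrt d}{4\lambda}\Big)<\frac{\sqrt d}{8\lambda}.$$
If $\rho^T\le\frac12$ and $k<d-4^l$, Weyl's inequality gives $\sigma_{k+1}(W_T)\ge\sqrt d/(8\lambda)$. Finally, $d-4^l\ge3d/4\ge4^l/(100\delta\eta\lambda)^2$.

(b) With a constant gradient $G$ and $\epsilon=0$, AdamW has $U_t=\operatorname{sign}G$. Hence $W_T\to-\operatorname{sign}(G)/(2\lambda)$ and $\Delta_T\to0$. Take $G=G^0$.

(c) We use the polynomial approximation of parity of Aspnes et al. [1994]. Alman and Williams [2017] apply a related idea to Hadamard matrices.

For independent uniform $x,y\in\{0,1\}^N$, the inner product $\langle x,y\rangle$ has mean $N/4$ and variance $3N/16$. By Chebyshev's inequality, it lies within $5\sqrt N$ of $N/4$ with probability above $0.99$. Let $p$ be a polynomial whose roots are simple and are exactly the half-integers of this interval. Choose its sign so that $\operatorname{sign}p(z)=(-1)^z$ at the integers of the interval.

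Expanding into monomials in $x$ shows that $G_{xy}=p(\langle x,y\rangle)$ has rank at most $B=(N+1)^{\lceil10\sqrt N\rceil+1}$. Its sign is within Frobenius distance $0.2\cdot2^N$ of the Hadamard matrix $((-1)^{\langle x,y\rangle})_{xy}$. The Frobenius distance of $\operatorname{sign}G$ from matrices of rank at most $2^{N-1}$ is thus at least
$$(2^{-1/2}-0.2)\,2^N>\tfrac12\|\operatorname{sign}G\|_F .$$
Since $\log B=O(\sqrt N\log N)$, the rank $2^{N-1}$ is superpolynomial in $B$. Use the constant gradient $G$ as in (b).

(d) Let $G_{ij}=d/(ij)$ for $i,j\le d$, and let $U=\min(G,1)$. Then $\|U\|_F^2\ge\sum_i\lfloor d/i\rfloor\ge\frac d2\log d$. Also
$$\sum_jU_{ij}\,j^{-1/2}\le\int_0^\infty\min\Big(1,\frac d{ix}\Big)x^{-1/2}\,dx=4\sqrt d\;i^{-1/2}.$$
Since $U$ is symmetric and nonnegative, Schur's test gives $\|U\|\le4\sqrt d$. Hence $\|U\|_F^2/\|U\|^2\ge(\log d)/32$. ∎
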